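\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calK}{\mathcal{K}}

\title{The Quantum Communication Complexity of\\ Distributed Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many qubits several parties must exchange to find a classifier whose error on their pooled data is within $\eps$ of the best in a class. For proper learning, we show that quantum communication gives no polynomial saving in the worst case. For every $\delta>0$ and all sufficiently large $d$, some class of VC dimension at most $d$ requires $\Omega(d\eps^{-2+\delta})$ qubits, which nearly matches classical subsampling. For improper learning, we determine the exponent for classes of independent features, and it depends on the number of parties. Two parties need $\tilde\Theta(\eps^{-2/3})$ qubits, whereas any fixed number of three or more need $\eps^{-1\pm o(1)}$. All lower bounds allow unlimited rounds and arbitrary shared entanglement.
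\end{abstract}

\section{Introduction}

Training data is often divided among parties for whom communication is the scarce resource. If some hypothesis in a class of VC dimension $d$ fits the data perfectly, the parties can reach error $\eps$ by exchanging $O(d\log(1/\eps))$ examples \citep{balcan,daume}. Without that promise, the standard method pools a random subsample of $O(d/\eps^2)$ examples. \citet{kane} improved the exponent to $2-2/(d+1)$, proved a lower bound of $\tilde\Omega(1/\eps)$, and asked for the true dependence on $\eps$.

Quantum communication might be expected to help. Learning is a search for a good hypothesis, one hypothesis can be evaluated with $O(\log(1/\eps))$ bits, and distributed search admits a quadratic quantum speedup \citep{bcw}. Existing lower bounds leave room for such a gain. The bound of \citet{kane} is a reduction from set disjointness, and for quantum protocols it gives only $\Omega(\eps^{-1/2})$ \citep{razborov}.

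We settle the worst-case quantum exponent for proper learning: it is $2$, as for subsampling. We then study improper learning of the best of many independent features, where quantum protocols are much cheaper than subsampling. Here the exponent is $2/3$ for two parties and $1$ for three or more. Our main technical contribution is the three-party lower bound. It cannot be proved by merging two of the parties, because the merged problem is polynomially easier. We instead pass a smoothness property from party to party, reaching a larger scale at each step.

\section{Related Work}

\paragraph{Distributed Learning}
\citet{balcan} and \citet{chen} obtain communication polylogarithmic in $1/\eps$ when the error may exceed the optimum by a constant factor. \citet{filmus} match the optimum with communication proportional to the optimal number of mistakes. \citet{gopalan} estimate an expectation under two separately held distributions with communication linear in $1/\eps$. These protocols are all classical.

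\paragraph{Quantum Learning and Communication}
\citet{arunachalam} showed that quantum examples do not reduce the sample complexity of agnostic learning. \citet{montanaro} found quantum savings in communication for linear regression when the solution is output as a quantum state. Our proper lower bound rests on the DNF formulas of \citet{sherstovdnf}, together with the pattern matrix method \citep{sherstovpm} and the standard block composition of dual witnesses. Our contribution there is the embedding into a class of small VC dimension.

The two-party case of our improper construction resembles the gap-$\ell_\infty$ problem \citep{baryossef}, and its last step follows the polynomial method of \citet{razborov}. The principle that three-wise correlations come from low degrees when the support satisfies no exact linear relation is due to \citet{bkm}. We prove a quantitative, operator-valued statement of this kind for our distribution. Operators are needed because, with three entangled parties, classical correlation bounds do not in general transfer to quantum protocols \citep{perez}.

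\section{Preliminaries}

\subsection{Setting}

Let $\calX$ be a finite domain and $\calH\subset\{\pm1\}^\calX$ a known class. Each party $p\in[k]$ holds a finite, possibly empty, sample $S_p$ of examples in $\calX\times\{\pm1\}$. We write $S$ for the pooled sample, and the weights $\lambda_p=|S_p|/|S|$ are public.

The parties share an arbitrary finite-dimensional entangled state that does not depend on their inputs. They perform unrestricted local operations and send qubits according to a fixed schedule. The \emph{cost} of a protocol is the total number of qubits sent.

\subsection{Objective}

\begin{definition}
The \emph{advantage} of $f:\calX\to\mathbb R$ is $\Adv(f)=\E_{(x,y)\sim S}[yf(x)]$. A protocol \emph{$\eps$-learns} $\calH$ if, on every input, with probability at least $2/3$ all parties output the same $f:\calX\to\{\pm1\}$ and
\[
\Adv(f)\ge\max_{h\in\calH}\Adv(h)-2\eps .
\]
It is \emph{proper} if its outputs always belong to $\calH$.
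\end{definition}

A classifier $f$ has error $(1-\Adv(f))/2$, so this is the usual requirement of excess error at most $\eps$.

\subsection{Data Assumptions}

Our result on proper learning concerns arbitrary data. For improper learning we study the following setting, in which correctness is required only on inputs satisfying (b). Let $t=2\lceil\ln(10/\eps)\rceil$.

\begin{assumption}[Independent Features]\label{ass:ind}
The class is $\calH=\{\pm h_1,\dots,\pm h_M\}$, and:
\begin{enumerate}
\item[(a)] \emph{Independence}: for uniform $x\in\calX$, the signs $h_1(x),\dots,h_M(x)$ are unbiased and $t$-wise independent.
\item[(b)] \emph{Common marginal}: every nonempty $S_p$ has the uniform marginal on $\calX$.
\end{enumerate}
\end{assumption}

The labels are unrestricted, and the parties may contradict one another. Decision stumps on the cube $\{\pm1\}^M$ satisfy (a). So does a suitable family of $M$ parities on $O(t\log M)$ bits.

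\section{Approach}

\subsection{Proper Learning}

Each party can encode nearly $\eps^{-2}$ bits in the advantages of simple hypotheses. If the learner only has to find one good bit, quantum search saves a square root. We therefore let a hypothesis read a constant number of bits, and we choose the allowed tuples to be the terms of a DNF formula of nearly linear approximate degree. A proper learner must then find a satisfied term.

\subsection{Improper Learning}

An improper learner escapes this argument, since a vote among $r$ independent features of advantage $\alpha$ has advantage about $\alpha\sqrt r$. In a hard instance, the parties' contributions must therefore cancel almost exactly on the irrelevant features.

Two parties can exploit such cancellation. Each shrinks its own contributions towards zero, and shrinkage preserves the relation $a+b\approx0$. The resulting vector either has small norm and is easy to search, or supplies many features for a vote. Shrinkage does not preserve the relation $a+b+c\approx0$, and our hard instance contains such triples at every scale.

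\section{Communication Bounds}

The proofs for this section are in Appendices \ref{app:proper}, \ref{app:improper} and \ref{app:protocols}.

\subsection{Proper Learning Bound}

\begin{theorem}[Proper Learning Bound]\label{thm:proper}
For every $\delta\in(0,1)$ there are $d_0,\eps_0,c>0$ with the following property. For all $d\ge d_0$ and $\eps\le\eps_0$, there is a class of VC dimension at most $d$, on at most $d/\eps^2$ points, for which every proper two-party $\eps$-learning protocol has cost at least
\[
c\,d\,\eps^{-2+\delta}.
\]
\end{theorem}

Subsampling is proper and uses $O(d\eps^{-2}\log(d/\eps))$ classical bits on this domain. The bound is therefore tight in both parameters, up to $\eps^{-\delta}$ and a logarithm. In particular, no proper quantum protocol has cost $O_d(\eps^{-1.99}\log|\calX|)$, whatever its dependence on $d$.

\subsection{Improper Learning Bounds}

In the next two theorems, $c>0$ is a universal constant and $\eps$ is sufficiently small. We write $Q_k(\eps)$ for the least cost of a $k$-party $\eps$-learning protocol, proper or not.

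\begin{theorem}[Two-Party Bound]\label{thm:two}
Suppose Assumption \ref{ass:ind} holds with $M\ge\eps^{-3}$. Then
\[
c\,\big(\eps^2\log(1/\eps)\big)^{-1/3}\le Q_2(\eps)\le\eps^{-2/3}\,\mathrm{polylog}(M/\eps).
\]
\end{theorem}

\begin{theorem}[Multiparty Bound]\label{thm:three}
Suppose Assumption \ref{ass:ind} holds with $M\ge\eps^{-3}$. Then, for every $k\ge3$,
\[
\eps^{-1}e^{-O(\sqrt{\log(1/\eps)})}\le Q_k(\eps)\le O\big(k^{3/2}\eps^{-1}\log(kM/\eps)\big).
\]
\end{theorem}

For $M$ polynomial in $1/\eps$, a third party thus raises the exponent from $2/3$ to $1$, and any fixed number of further parties leaves it unchanged.

The upper bound of Theorem \ref{thm:three} uses only orthonormality of the features, and the lower bound passes to every larger class. Hence the exponent is also $1$ for three parties learning all parities on $C\log^2(1/\eps)$ bits under the uniform marginal, where $C$ is a large constant.

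\section{Algorithm}\label{sec:alg}

Algorithm \ref{alg:two} attains the upper bound of Theorem \ref{thm:two}. Let $a_i=\lambda_1\E_{S_1}[yh_i(x)]$ and $b_i=\lambda_2\E_{S_2}[yh_i(x)]$, both rounded towards zero to multiples of $\eps^2/100$, and let $v=a+b$. Put $\Lambda=e\sqrt t$ and $J=\lceil\log_2(32/\eps)\rceil$. The map $T_\gamma(z)=\sign(z)(|z|-\gamma/4)_+$ is applied coordinatewise.

\begin{algorithm}[h]
\caption{Two-Party Search or Vote}\label{alg:two}
\begin{algorithmic}[1]
\STATE Start with the candidates $\pm h_1$
\FOR{each $\gamma\in\{\eps,2\eps,4\eps,\dots\}$ with $\gamma\le1$}
\STATE Define $w=T_\gamma(a)+T_\gamma(b)$ and $\Delta=25\Lambda\sqrt J\gamma^{1/3}$
\STATE \emph{Search}: hash $[M]$ into $\lceil10^3(\Delta/\gamma)^2\lceil\log_2M\rceil\rceil$ buckets, each of which names one index through a sketch of $w$. Find the named index $i$ with the largest $|v_i|$ and add $\pm h_i$
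\FOR{each $\alpha\in\{\gamma,\gamma/2,\dots\}$ with $\alpha\ge\Delta\gamma/16$}
\STATE \emph{Vote}: search the supports of $T_\gamma(a)$ and $T_\gamma(b)$ for $r=\lceil(6\Lambda\gamma/\alpha)^2\rceil$ indices with $|v_i|\ge\alpha$. If they are found, add all thresholds of $\sum\sign(v_i)h_i$ over these indices
\ENDFOR
\ENDFOR
\STATE Evaluate each candidate's advantage to within $\eps/4$ and output the best
\end{algorithmic}
\end{algorithm}

Both searches are quantum. Appendix \ref{app:protocols} specifies their budgets and the sketch, which is a form of CountSketch \citep{charikar}.

\section{Conclusion}

Quantum communication does not improve the worst-case exponent of proper distributed agnostic learning. For improper learning of independent features the cost is far below that of subsampling, and it differs polynomially between two parties and three. Appendix \ref{app:discussion} describes what remains open.

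\appendix

\section{Auxiliary Results}

The first lemma is the standard decomposition of quantum protocols, due to Yao and Kremer.

\begin{lemma}\label{lem:structure}
Consider a protocol of cost $C$ with inputs $x_1,\dots,x_k$ and shared pure state $\psi$. Let $P(o)$ be the probability that party $1$ outputs $o$.
\begin{enumerate}
\item[(a)] $P(o)$ is a sum of $4^C$ terms $\langle\psi|F_1(x_1)\otimes\dots\otimes F_k(x_k)|\psi\rangle$, in which all operators have norm at most $1$.
\item[(b)] $P(o)\le4^C\nu_{x_1}(o)$ for a measure $\nu_{x_1}$ of mass at most $1$ that depends only on $x_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Defer all measurements, so that local operations are isometries. Sending a qubit applies $\sum_{b\in\{0,1\}}\langle b|_{\rm sender}\otimes|b\rangle_{\rm receiver}$. The final state is therefore $\sum_{u\in\{0,1\}^C}\big(\bigotimes_pE_{p,u}(x_p)\big)\psi$ for contractions $E_{p,u}$. Let $\Pi_o$ be party $1$'s projection for the output $o$. Expanding the squared norm of the projected state gives (a). Cauchy--Schwarz gives (b) with $\nu_{x_1}(o)=2^{-C}\sum_u\|(\Pi_oE_{1,u}(x_1)\otimes I)\psi\|^2$.
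\end{proof}

\begin{lemma}[\citealp{sherstovdnf}]\label{lem:dnf}
For every $\delta>0$ there is a constant $w$ and a family of DNF formulas $F$ of width at most $w$ on $n$ variables such that every polynomial within $1/3$ of $F$ on all inputs has degree $\Omega(n^{1-\delta})$.
\end{lemma}

We use its dual form. Reducing the approximation error from $0.4995$ to $1/3$ multiplies the degree by a constant. By linear programming duality, there are therefore distributions $\mu_0,\mu_1$ on $\{\pm1\}^n$ whose moments agree up to an integer degree $D=\Omega(n^{1-\delta})$, and
\begin{equation}\label{eq:dual}
\mu_c(F\ne c)\le10^{-3}\qquad(c=0,1).
\end{equation}

\begin{lemma}[Markov's inequality for polynomials]\label{lem:markov}
If a real polynomial of degree $D$ is bounded in absolute value by $K$ on an interval of length $\ell$, then its derivative is bounded there by $2D^2K/\ell$.
\end{lemma}

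\begin{lemma}[Gaussian maximal correlation]\label{lem:gauss}
If $U,V$ are independent Gaussians, then every square-integrable $\varphi(U)$ satisfies
\[
\E\Var(\varphi(U)\mid U+V)\ge\frac{\Var V}{\Var U+\Var V}\Var\varphi(U).
\]
\end{lemma}

\begin{lemma}[Distributed search; \citealp{bbht,durr,bcw}]\label{lem:search}
Suppose each of $n$ slots has a value that the parties can compute with $b\ge\log n$ bits of deterministic communication. They can find a slot of maximum value with $O(b\sqrt n)$ qubits. If at least $R$ slots have values in a given set, they can find one with $O(b\lceil\sqrt{n/R}\,\rceil)$ qubits. The failure probability can be reduced to $\eta$ at the price of a factor $O(\log(1/\eta))$.
\end{lemma}

Let $\clip$ denote truncation to $[-1,1]$.

\begin{lemma}\label{lem:clip}
Under Assumption \ref{ass:ind}(a), if $g=\sum_ia_ih_i$ and $\|a\|_2\le1/(e\sqrt t)$, then $\E_x|g-\clip g|\le\eps^2/100$.
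\end{lemma}
\begin{proof}
Since $t$ is even, $\E g^t$ is the same as for fully independent signs. Khintchine's inequality gives $\E(|g|-1)_+\le\E g^t\le(\sqrt t\|a\|_2)^t\le e^{-t}$.
\end{proof}

\section{Bounding Proper Learning}\label{app:proper}

\subsection{A Hard Communication Problem}

For $x\in\{\pm1\}^2$ and $y=(i,\sigma)\in\{1,2\}\times\{\pm1\}$, let $\Gamma(x,y)=\sigma x_i$. To \emph{lift} a distribution $\mu$ on $\{\pm1\}^{n}$, draw $z\sim\mu$ and then draw the pairs $(x_j,y_j)$ independently and uniformly subject to $\Gamma(x_j,y_j)=z_j$. Party $1$ receives $x$ and party $2$ receives $y$. The next lemma is the pattern matrix bound of \citet{sherstovpm}, proved here in the form that we need.

\begin{lemma}\label{lem:lift}
If the moments of $\mu$ and $\mu'$ agree up to degree $D$, then the acceptance probabilities of a protocol of cost $C$ on their lifts differ by at most $2\cdot4^C2^{-D/2}$.
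\end{lemma}
\begin{proof}
Relative to the uniform distribution, the two lifted densities differ by
\[
\sum_{|I|>D}c_I\prod_{j\in I}\Gamma(x_j,y_j),\qquad|c_I|\le2.
\]
As a kernel between $L^2$ spaces of uniform measures, $\Gamma$ has norm $2^{-1/2}$, and both it and its adjoint annihilate constants. The kernels for different sets $I$ thus have orthogonal ranges, as do their adjoints. The sum has norm at most $2\cdot2^{-D/2}$, and the same holds on Hilbert-valued functions. Apply this to $F_1(x)^*\psi$ and $F_2(y)\psi$ in each term of Lemma \ref{lem:structure}(a).
\end{proof}

\begin{proposition}\label{prop:sum}
Let $F$ and $D$ be as in \eqref{eq:dual}. Suppose the parties hold $B$ lifted inputs, encoding $z^1,\dots,z^B$. Suppose also that, on every input, party $1$ determines all but $B/100$ of the values $F(z^b)$ correctly with probability at least $2/3$. Then the cost is at least $DB/80-2$.
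\end{proposition}
\begin{proof}
Let $V\le2^{0.29B}$ be the volume of a Hamming ball of radius $B/20$ in $\mathbb F_2^B$. A random matrix with $\lceil\log_2V\rceil$ rows has, with positive probability, no nonzero kernel vector of weight at most $B/20$. Let $\mathcal C_0$ be the row space of such a matrix. We have $|\mathcal C_0|V<2^B$, using $V=1$ when $B<20$. Hence some coset $\mathcal C_1$ is at distance more than $B/20$ from $\mathcal C_0$. A uniform element of either coset is uniform on every set of at most $B/20$ coordinates.

For $e\in\{0,1\}$, draw $c$ uniformly from $\mathcal C_e$ and then draw $z^b\sim\mu_{c_b}$ independently. A monomial of degree at most $DB/20$ has degree above $D$ in at most $B/20$ blocks. Its expectation given $c$ depends only on those coordinates of $c$. The two distributions therefore have equal moments up to degree $DB/20$.

By \eqref{eq:dual}, with probability at least $0.9$ we have $F(z^b)=c_b$ for all but $B/100$ blocks. So with probability at least $0.6$, party $1$ obtains a word within distance $B/50$ of $c$, and the nearer coset is $\mathcal C_e$. Lemma \ref{lem:lift} gives $0.2\le2\cdot4^C2^{-DB/40}$.
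\end{proof}

\subsection{Proof of Theorem \ref{thm:proper}}

\paragraph{Choosing the parameters.}
Let $w$ be given by Lemma \ref{lem:dnf} with parameter $\delta/4$. Set
\[
W=2w,\qquad r=\lceil4/\delta\rceil,\qquad d_0=Wr,\qquad B=\lfloor d/d_0\rfloor.
\]
Let $q$ be the largest power of two for which $s:=(2q^r)^{-1/2}\ge300W\eps$, and let $n=\lfloor q^{r-1}/8\rfloor$. Then $n=\Omega(\eps^{-2+2/r})$, so the formula $F$ on $n$ variables has $D=\Omega(\eps^{-2+\delta})$.

\paragraph{Constructing the class.}
Describe a lifted input by the $8n$ indicators $u_1,\dots,u_{8n}$ of the events $\{x_{j,i}=\sigma\}$ and $\{y_j=(i,\sigma)\}$. Each indicator is known to one party. A literal in $z_j$ is a disjunction of four conjunctions of two indicators. Expanding $F$, and repeating indices as needed, we obtain a set $\mathcal T\subset[8n]^W$ such that $F(z)=1$ if and only if some tuple in $\mathcal T$ has all its indicators equal to $1$. We call such a tuple \emph{satisfied}.

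Choose distinct linear hyperplanes $A_1,\dots,A_{8n}\subset\mathbb F_q^r$, and let $\calX=[B]\times[W]\times\mathbb F_q^r$. Then $|\calX|\le d/\eps^2$. A hypothesis selects a tuple $(i_{b,1},\dots,i_{b,W})\in\mathcal T$ for each $b\in[B]$. It labels $(b,l,\xi)$ positive exactly when $\xi\in A_{i_{b,l}}$. A set shattered by linear hyperplanes is linearly independent, so the VC dimension is at most $BWr\le d$.

\paragraph{Constructing the samples.}
Under the uniform measure on $\mathbb F_q^r$, the functions $\varphi_i=\mathbf 1_{A_i}-1/q$ are centered and orthogonal, with variance $\sigma^2=(q-1)/q^2\ge1/(2q)$. Given the indicators $u^b$ of the $b$-th lifted input, party $p$ forms
\[
g_{p,b}=\frac{s}{\sigma^2}\sum_{i\text{ known to }p}u_i^b\varphi_i .
\]
Then $\E g_{p,b}=0$, and $\E g_{p,b}^2\le s^2q^{r-1}\cdot2q=1$. Moreover, $\sum_p\E[g_{p,b}\mathbf 1_{A_i}]=su_i^b$.

The signed measure $(b,l,\xi)\mapsto g_{p,b}(\xi)/(BWq^r)$ has $\ell_1$ norm at most $1$. Party $p$ turns it into a distribution on examples by using its signs as labels and dividing any remaining mass equally between the two labels of one point. Both parties approximate their distributions to within $\eps/2$ in $\ell_1$ by samples of a common size. Every hypothesis then satisfies
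\[
\Big|\Adv(h)-\frac{s}{BW}\sum_{b,l}u^b_{i_{b,l}}\Big|\le\frac\eps2 .
\]

\paragraph{Combining the results.}
A successful proper learner maximizes the displayed average to within $3\eps$. Each block with $F(z^b)=1$ in which it selects an unsatisfied tuple loses at least $s/(BW)$. There are thus at most $3\eps BW/s\le B/100$ such blocks. With $B$ further bits, party $1$ learns which selected tuples are satisfied. Proposition \ref{prop:sum} shows that the learner has cost at least $DB/80-B-2=\Omega(d\eps^{-2+\delta})$. \qed

\section{Bounding Improper Learning}\label{app:improper}

\subsection{Preliminaries}

\subsubsection{The Input Distribution}

Fix an integer $L\ge1$ and reals $m\ge2$ and $s,N>0$. Put
\[
\mu=m^2+1,\qquad s_j=sm^{j-L},\qquad\pi_j=(N/M)\,m^{2(L-j)}.
\]
We will choose the parameters so that $\sum_{j=1}^L\pi_j\le1$. Parties are indexed modulo $3$.

For each feature $i\in[M]$, independently, every party receives a \emph{symbol} consisting of a tag and a real value. The feature has \emph{level} $j\in[L]$ with probability $\pi_j$. Otherwise all parties receive the blank symbol, whose value is $0$. At level $j$, draw independent $U\sim\mathrm{Normal}(0,s_j^2)$ and $V\sim\mathrm{Normal}(0,s_{j-1}^2)$. Then:
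\begin{itemize}
\item party $j$ receives the tag $j$ and the value $U$;
\item party $j+1$ receives the tag $*$ and the value $-(U+V)$;
\item party $j-1$ receives the tag $j-1$ and the value $V$ if $j\ge2$, and the blank symbol if $j=1$.
\end{itemize}
The three values sum to $-V$ at level $1$, and to zero elsewhere. A value with tag $j$ has the same law whether the level is $j$ or $j+1$. If $L=1$, party $3$ receives only blanks, so the distribution is also a two-party input. We write $X_p$ for the vector of party $p$'s symbols.

\subsubsection{Degree Operators}

On functions of one symbol of party $j$, define the orthogonal projection
\[
P_j\varphi=\mathbf 1\{\text{tag}=j\}\,\big(\varphi-\E[\varphi\mid\text{tag}=j]\big).
\]
Let $\calN_j$ be the sum of the $M$ commuting copies of $P_j$ that act on functions of $X_j$. Its eigenvalues lie in $\{0,\dots,M\}$. For $\theta\in[0,1]$, the operator $(1-\theta)^{\calN_j}$ averages over independently resampling each value with tag $j$ with probability $\theta$. It is therefore a contraction in the supremum norm.

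\subsubsection{Responses}

Fix a shared state $\psi$. For operator-valued functions $F_1,F_2,F_3$ of the three inputs, let
\[
\mathcal A(F_1,F_2,F_3)=\E\langle\psi|F_1(X_1)\otimes F_2(X_2)\otimes F_3(X_3)|\psi\rangle.
\]
For a party $p$, take the Schmidt decomposition $\psi=\sum_a\sqrt{\omega_a}\,e_a\otimes f_a$ between $p$ and the others. We represent party $p$'s operators by their matrices in the system $(e_a)$. For matrix-valued functions of $X_p$, define
\[
[F,\Phi]=\E\sum_{a,b}\sqrt{\omega_a\omega_b}\,F_{ab}\Phi_{ab},\qquad\|\Phi\|_2^2=[\bar\Phi,\Phi],
\]
where the bar denotes entrywise conjugation. Let $\|\cdot\|_\infty$ be the supremum of the operator norm. Since $2\sqrt{\omega_a\omega_b}\le\omega_a+\omega_b$, we have $\|\Phi\|_2\le\|\Phi\|_\infty$.

Given functions $G,H$ of the other two parties, let $R(x)=\E[G\otimes H\mid X_p=x]$. Their \emph{response} is the matrix-valued function
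\[
\Phi_p(G,H)(x)_{ab}=\langle f_a|R(x)|f_b\rangle.
\]
If party $p$ uses $F$, then the value of $\mathcal A$ is $[F,\Phi_p(G,H)]$. Moreover,
\begin{equation}\label{eq:response}
\|\Phi_p(G,H)\|_\infty\le\|G\|_\infty\|H\|_\infty,\qquad
\|\Phi_p(G,H)\|_2^2\le\tfrac12\E\big(\|R\psi\|^2+\|R^*\psi\|^2\big).
\end{equation}
The second inequality uses $2\sqrt{\omega_a\omega_b}\le\omega_a+\omega_b$ and $\|R\psi\|^2=\sum_b\omega_b\|Rf_b\|^2$. It holds for any operator-valued $R$ and its associated matrix.

\subsubsection{Proof Sketch}

We show that the degree spectrum of every response decays exponentially. At level $1$, this follows from the noise $V$ that no party holds. Passing from level $j-1$ to level $j$ gains a factor $\mu$, because only a $1/\mu$ fraction of the tags $j-1$ belong to level $j$. It loses a factor of order $\mu$, because $V$ is smaller than $U$. These factors cancel, so each further level costs only a constant. At level $L$, the decay makes the acceptance probability close to a low-degree polynomial in the rate at which useful features are planted.

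\subsection{Transferring Smoothness}

\begin{lemma}\label{lem:transfer}
Let $0<\tau\le1/(4\mu)$, and let $G$ and $H$ be functions of $X_{j+1}$ and $X_{j-1}$. For $2\le j\le L$,
\[
\big\|e^{\tau\calN_j/8}\,\Phi_j(G,e^{-\tau\calN_{j-1}}H)\big\|_2\le\|G\|_\infty\|H\|_\infty.
\]
For $j=1$, the same bound holds with $H$ in place of $e^{-\tau\calN_{j-1}}H$.
\end{lemma}
\begin{proof}
First consider one feature. On functions of its full state, define the orthogonal projection
\[
K\varphi=\mathbf 1\{\text{level}=j\}\,\big(\varphi-\E[\varphi\mid\text{level},\,U+V]\big).
\]
Let $\iota_p$ be the isometric inclusion of the functions of party $p$'s symbol.

Let $j\ge2$, and let $\varphi$ be a function of party $(j-1)$'s symbol, with variance $\sigma^2$ given the tag $j-1$. Then $\|K\iota_{j-1}\varphi\|^2\le\pi_j\sigma^2$, while $\|P_{j-1}\varphi\|^2=(\pi_{j-1}+\pi_j)\sigma^2=\mu\pi_j\sigma^2$. Hence
\begin{equation}\label{eq:dilute}
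\|K\iota_{j-1}\varphi\|^2\le\|P_{j-1}\varphi\|^2/\mu .
\end{equation}
Now let $j\ge1$, and let $\varphi$ be a function of party $j$'s symbol, with variance $\sigma^2$ given the tag $j$. Lemma \ref{lem:gauss} gives $\|K\iota_j\varphi\|^2\ge\pi_j\sigma^2/\mu$. The tag $j$ has probability at most $2\pi_j$, so
\begin{equation}\label{eq:gap}
\|K\iota_j\varphi\|^2\ge\|P_j\varphi\|^2/(2\mu).
\end{equation}

Put $\beta=2\mu\tau\le1/2$, so that $\beta/(1+\beta)\ge\mu\tau$. By \eqref{eq:dilute} and \eqref{eq:gap},
\begin{align*}
\|(1+\beta)^{K/2}\iota_{j-1}\varphi\|^2&\le\|\varphi\|^2+2\tau\|P_{j-1}\varphi\|^2\le\|e^{\tau P_{j-1}}\varphi\|^2,\\
\|(1+\beta)^{-K/2}\iota_j\varphi\|^2&\le\|\varphi\|^2-\tfrac\tau2\|P_j\varphi\|^2\le\|e^{-\tau P_j/8}\varphi\|^2 .
\end{align*}
Let $\calK$ be the sum of the $M$ copies of $K$, and write $\iota_p$ also for its tensor power. Tensor powers and adjoints of contractions are contractions. Therefore
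\[
E_1=e^{\tau\calN_j/8}\iota_j^*(1+\beta)^{-\calK/2},\qquad E_2=(1+\beta)^{\calK/2}\iota_{j-1}e^{-\tau\calN_{j-1}}
\]
are contractions, also on Hilbert-valued $L^2$ spaces.

At level $j$, the symbol of party $j+1$ depends only on $U+V$. Multiplication by $G(X_{j+1})$ thus commutes with $\calK$. For $R=e^{\tau\calN_j/8}\E[G\otimes e^{-\tau\calN_{j-1}}H\mid X_j]$, it follows that
\[
R\psi=E_1\,G\,E_2(H\psi),\qquad\E\|R\psi\|^2\le\|G\|_\infty^2\|H\|_\infty^2.
\]
Replacing $G,H$ by their adjoints gives the same bound for $R^*\psi$, and \eqref{eq:response} completes the proof for $j\ge2$. For $j=1$, party $j-1$ is blank at level $1$. Then $\calK\iota_{j-1}=0$, and we take $E_2=\iota_{j-1}$.
\end{proof}

\subsection{Bounding the Degree of a Response}

\begin{proposition}\label{prop:degree}
Let $\tau_j=6400^{-j}/\mu$. For every $j\in[L]$ and all $G,H$,
\[
\|e^{\tau_j\calN_j}\Phi_j(G,H)\|_2\le36\,\|G\|_\infty\|H\|_\infty .
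\]
\end{proposition}
\begin{proof}
The case $j=1$ follows from Lemma \ref{lem:transfer}. Let $j\ge2$, assume the claim for $j-1$, and write $\tau=\tau_{j-1}$. Let $G$ and $H$ belong to parties $j+1$ and $j-1$, with supremum norms at most $1$.

\paragraph{Splitting the function.}
Fix an integer $r\ge1$ and let $T=\exp(-\tau\calN_{j-1}/(100r))$. Expanding $(T+(I-T))^{2r}$ gives $I=T^rZ_0+Z_1$, where
\[
Z_0=\sum_{i\ge r}\binom{2r}{i}T^{i-r}(I-T)^{2r-i},\qquad Z_1=\sum_{i<r}\binom{2r}{i}T^i(I-T)^{2r-i}.
\]
In the supremum norm, $\|T\|\le1$ and $\|I-T\|\le2$. So $Z_0$ and $Z_1$ each have norm at most $9^r$. Write $\Phi_j(G,H)=\Phi^{\rm lo}+\Phi^{\rm hi}$, where
\[
\Phi^{\rm lo}=\Phi_j(G,T^rZ_0H),\qquad\Phi^{\rm hi}=\Phi_j(G,Z_1H).
\]

\paragraph{Bounding the smooth part.}
Lemma \ref{lem:transfer}, applied with $\tau/100$, gives
\begin{equation}\label{eq:lo}
\|e^{\tau\calN_j/800}\Phi^{\rm lo}\|_2\le9^r .
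\end{equation}

\paragraph{Bounding the remainder.}
On the eigenspace $\calN_{j-1}=n$, the operator $Z_1e^{-\tau\calN_{j-1}}$ is a nonnegative scalar of size at most
\[
4^r\Big(\frac{\tau n}{100r}\Big)^re^{-\tau n}\le\Big(\frac4{100e}\Big)^r.
\]
Now let party $j$ use the function $F=\overline{\Phi^{\rm hi}}$, which has $\|F\|_\infty\le9^r$ by \eqref{eq:response}. Evaluating $\mathcal A$ from the viewpoints of parties $j$ and $j-1$ gives
\[
\|\Phi^{\rm hi}\|_2^2=[F,\Phi_j(G,Z_1H)]=\big[Z_1e^{-\tau\calN_{j-1}}H,\ e^{\tau\calN_{j-1}}\Phi_{j-1}(F,G)\big].
\]
By Cauchy--Schwarz and the induction hypothesis,
\begin{equation}\label{eq:hi}
\|\Phi^{\rm hi}\|_2^2\le\Big(\frac{4}{100e}\Big)^r\cdot36\cdot9^r\le36e^{-2r}.
\end{equation}

\paragraph{Combining the results.}
Let $\Pi_r$ project onto the eigenvalues of $\calN_j$ in $[3200r/\tau,\,3200(r+1)/\tau)$. By \eqref{eq:lo} and \eqref{eq:hi},
\[
\|\Pi_r\Phi_j(G,H)\|_2\le9^re^{-4r}+6e^{-r}\le7e^{-r}.
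\]
This bound is trivially true for $r=0$ as well. Since $\tau_j=\tau/6400$,
\[
\|e^{\tau_j\calN_j}\Phi_j(G,H)\|_2\le\sum_{r\ge0}7e^{-r}e^{(r+1)/2}<36.\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bounds in Theorems \ref{thm:two} and \ref{thm:three}}

Let $k=2$ and $L=1$, or let $k=3$ and $L=\lceil\sqrt{\ln(1/\eps)}\,\rceil$. The case $k>3$ reduces to $k=3$: give the extra parties empty samples and let party $3$ simulate them.

\paragraph{Constructing a test.}
Let $a^p\in\mathbb R^M$ be party $p$'s vector of values, and let $g_p=\sum_ia_i^ph_i$. Party $p$ takes $\lceil100/\eps\rceil$ copies of every $x\in\calX$ and labels them so that their mean is within $\eps/100$ of $\clip g_p(x)$. These samples always satisfy Assumption \ref{ass:ind}(b). Let $\mathcal G$ be the event that $\|a^p\|_2\le1/(e\sqrt t)$ for all $p$. On $\mathcal G$, Lemma \ref{lem:clip} shows that every classifier $f$ satisfies
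\begin{equation}\label{eq:adv}
\Big|\Adv(f)-\frac1k\sum_i\Big(\sum_pa_i^p\Big)\E_x[fh_i]\Big|\le\frac\eps{50}.
\end{equation}

The parties run the learner. Each then sends party $1$ the advantage of its own output on its own sample, to within $\eps$. Party $1$ accepts if the average is at least $6\eps$. This adds $O(\log(1/\eps))$ to the cost. Let $C$ be the total cost, increased if necessary so that $C\ge5\cdot4^L$. We may assume that $C\le1/\eps$. Choose
\[
m^{2L}=10^5C,\qquad s=1000\eps,\qquad N=\frac1{3000\,tLs^2}.
\]
Then $m\ge2$ and $\sum_j\pi_j\le Nm^{2L}/M\le1$. Also $\E\sum_p\|a^p\|_2^2\le4LNs^2$, so $\mathcal G$ fails with probability at most $4e^2/3000<0.01$.

For $\theta\in[0,1]$, let $A(\theta)$ be the acceptance probability when party $L$ first resamples each value with tag $L$ with probability $\theta$. Resampling preserves each party's marginal law, so the bound for $\mathcal G$ holds for every $\theta$.

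\paragraph{Bounding acceptance without resampling.}
At $\theta=0$, the sum $\sum_pa^p_i$ equals $-V_i$ at level $1$ and vanishes elsewhere. Given the levels, these variables $V_i$ are independent of $X_1$. They have variance $s_0^2=10\eps^2/C$. For a fixed $f$, Bessel's inequality shows that $\sum_i(\sum_pa_i^p)\E_x[fh_i]$ is conditionally a centered Gaussian of variance at most $s_0^2$.

If $\mathcal G$ holds, the outputs agree and the test accepts, then this sum exceeds $7\eps$ for party $1$'s output, by \eqref{eq:adv}. By Lemma \ref{lem:structure}(b), the latter event has probability at most $4^Ce^{-2.45C}<0.01$. The outputs disagree with probability at most $1/3$. Hence $A(0)\le0.36$.

\paragraph{Bounding acceptance with resampling.}
Suppose $\theta_*=4/N\le1$. Some value is resampled with probability at least $1-e^{-4}$. At the first such feature, $\sum_pa_i^p$ is a centered Gaussian of variance at least $2s^2$. Its absolute value is at least $31\eps$ with probability at least $0.982$. On this event and $\mathcal G$, one of $\pm h_i$ has advantage at least $10\eps$, so a successful learner makes the test accept. Hence
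\[
A(\theta_*)\ge\tfrac23\,(1-e^{-4}-0.018-0.01)\ge0.63 .
\]

\paragraph{Applying the polynomial method.}
By Lemma \ref{lem:structure}(a), $A(\theta)$ is a sum of at most $4^C$ terms $[F,(1-\theta)^{\calN_L}\Phi_L(G,H)]$ with contractions $F,G,H$. In particular, it is a polynomial in $\theta$. For complex $|\theta|\le\tau_L$ we have $|1-\theta|\le e^{\tau_L}$, so Proposition \ref{prop:degree} gives $|A(\theta)|\le36\cdot4^C$.

By Cauchy's estimates, the Taylor polynomial of $A$ of degree $D=2C+12$ is within $0.01$ of $A$ on $[0,\tau_L/2]$. It is therefore bounded there by $1.01$. If $\theta_*\le\tau_L/2$, it increases by at least $1/4$ between $0$ and $\theta_*$, and Lemma \ref{lem:markov} gives
\[
D^2\ge N\tau_L/65 .
\]
If $\theta_*>\tau_L/2$, this inequality holds trivially. Substituting the parameters and using $\mu\le2\cdot10^5C^{1/L}$, we obtain
\[
C^{2+1/L}\ge\frac{c\cdot6400^{-L}}{L\,t\,\eps^2}
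\]
for a universal $c>0$. For $L=1$, this gives $C=\Omega((t\eps^2)^{-1/3})$. For $L=\lceil\sqrt{\ln(1/\eps)}\,\rceil$, it gives $C\ge\eps^{-1}e^{-O(\sqrt{\log(1/\eps)})}$. For small $\eps$, both bounds dominate the terms added to the learner's cost. \qed

\section{Analysis of the Protocols}\label{app:protocols}

We may assume that $1/\eps$ is a power of two. The parties obtain shared randomness from their entanglement.

\subsection{Proof of the Upper Bound in Theorem \ref{thm:three}}

By Bessel's inequality, each party $p$ has at most $\eps^{-2}$ indices with $|\E_{S_p}[yh_i]|\ge\eps$. It places them in a list of $\eps^{-2}$ slots, padded with the index $1$. Every $i$ with $|\Adv(h_i)|\ge\eps$ is in some list.

Given a slot, the parties can learn its index and estimate its advantage to within $\eps/4$ using $O(k\log(kM/\eps))$ bits. By Lemma \ref{lem:search}, they find the slot with the largest absolute estimate using $O(\sqrt k/\eps)$ such evaluations. They output its feature with the estimated sign. If the optimal advantage is at least $\eps$, the output is within $\eps/2$ of it. Otherwise the output has advantage at least $-\eps/4$, which suffices. \qed

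\subsection{Proof of the Upper Bound in Theorem \ref{thm:two}}

We use the notation of Section \ref{sec:alg}, and $\tilde O$ hides powers of $\log(M/\eps)$. Let $V=\max_i|v_i|$, attained at $i^*$. The optimal advantage is within $\eps^2/50$ of $V$. If $V<\eps$, one of $\pm h_1$ is a sufficient candidate. Otherwise consider the iteration with $\gamma\le V<2\gamma$. It is enough to show that this iteration produces a candidate of advantage at least $V-\eps^2/50$.

The map $T_\gamma$ is odd and $1$-Lipschitz, and it moves each number by at most $\gamma/4$. Therefore
\[
|w_i|\le|v_i|<2\gamma\ \text{ for all }i,\qquad|w_{i^*}|\ge\gamma/2 .
\]
By Bessel's inequality, $\|a\|_2^2+\|b\|_2^2\le1$. The two supports thus have total size at most $16/\gamma^2$.

\paragraph{Case 1: $\|w\|_2\le\Delta$.}
Let $B$ be the number of buckets. Assign each index an independent uniform bucket and an independent sign $\sigma_i$. For a bucket, a bit position $l$ and a bit value $\beta$, consider the sum of $\sigma_iw_i$ over the indices in the bucket whose $l$-th bit is $\beta$. The bucket \emph{names} the index obtained by choosing, for each $l$, the value $\beta$ with the larger absolute sum. An invalid index is replaced by $1$. By linearity, the parties can compute the named index and its value $|v_i|$ with $\tilde O(1)$ bits.

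In the bucket of $i^*$, the other indices add to each sum a centered term of variance at most $\Delta^2/B$. By Chebyshev's inequality, all $2\lceil\log_2M\rceil$ of these terms are below $\gamma/4$ in absolute value with probability at least $0.96$. The bucket then names $i^*$, and maximum finding returns an index with $|v_i|=V$. The cost of this step is $\tilde O(\sqrt B)=\tilde O(\gamma^{-2/3})$.

\paragraph{Case 2: $\|w\|_2>\Delta$.}
The coordinates with $|w_i|<\Delta\gamma/8$ contribute at most $\Delta^2/4$ to $\|w\|_2^2$. Every other coordinate has $|w_i|\in[\alpha,2\alpha)$ for one of the at most $J$ values $\alpha$ that the algorithm tries. For one of these values, the number of such coordinates is at least
\[
R=\frac{\Delta^2}{8J\alpha^2}\ge\frac{78\Lambda^2\gamma^2}{\alpha^2}\ge2r .
\]
While fewer than $r$ indices have been collected, the supports therefore contain at least $R/2$ new indices with $|v_i|\ge\alpha$. Give each search the corresponding budget from Lemma \ref{lem:search}, with failure probability $1/(100r)$. Since $\alpha\ge\Delta\gamma/16$, the $r$ searches cost
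\[
\tilde O\Big(r+\frac{r}{\gamma\sqrt R}\Big)=\tilde O\Big(\frac{\gamma^2}{\alpha^2}+\frac{\gamma}{\alpha\Delta}\Big)=\tilde O(\Delta^{-2})=\tilde O(\gamma^{-2/3}).
\]

Let $g=r^{-1/2}\sum\sign(v_i)h_i$ over the collected indices. Each signed feature has advantage at least $\alpha-\eps^2/50\ge\alpha/2$, so $\Adv(g)\ge\alpha\sqrt r/2\ge3\Lambda\gamma$. Lemma \ref{lem:clip} gives
\[
\Adv(\clip(g/\Lambda))\ge3\gamma-\eps^2/100>V .
\]
For $\theta$ uniform in $[-1,1]$, we have $\clip(g/\Lambda)=\E_\theta\sign(g-\Lambda\theta)$. Hence one of the at most $r+2$ thresholds of $g$ has advantage above $V$.

\paragraph{Combining the results.}
The algorithm runs both steps, with the stated budgets, for $\tilde O(1)$ pairs $(\gamma,\alpha)$. It then evaluates $\tilde O(\eps^{-2/3})$ candidates with $O(\log(1/\eps))$ bits each. The total cost is $\tilde O(\eps^{-2/3})$, and the success probability exceeds $2/3$. \qed

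\section{Additional Discussion}\label{app:discussion}

\subsection{Limitations \& Future Work}

Theorem \ref{thm:proper} determines the limit of the proper exponent as the VC dimension grows. It does not give the exponent at each fixed dimension, and its hard classes are built for the purpose.

Our improper upper bounds use the structure of Assumption \ref{ass:ind}. For arbitrary VC classes and arbitrary samples, the lower bounds of Theorems \ref{thm:two} and \ref{thm:three} still apply, but we have no matching protocols. The worst-case quantum exponent of improper learning remains open.

\end{document}
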